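# Self-training Can Avoid Arbitrary Spurious Features Above 75% Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that self-training removes spurious features assume that these features are Gaussian or similarly regular. In practice they are often discrete, and clustered as well as the label is. We determine when self-training can succeed with spurious features of arbitrary distribution. Entropy minimization with normalized weights can fail badly: one bounded independent feature can take it from nearly Bayes-optimal accuracy to chance. We analyze a variant that instead constrains the outputs of a linear model to be close to probability vectors. Suppose the signal is well separated and can co-occur with every value of the spurious features. We prove that this variant removes the spurious features whenever the error of the source classifier is less than half the error of the best classifier that uses only those features. For two balanced classes and independent spurious features, this means accuracy above 75%. No algorithm has a better threshold. With Gaussian classes, the method reaches the Bayes classifier from a number of unlabeled samples nearly linear in the dimension, without any moment assumption on the spurious features.

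## 1 Introduction

A classifier trained on biased data may rely on features that stop being predictive after deployment. Self-training tries to repair such a classifier by retraining on its own predictions for unlabeled target data. Chen, Wei, Kumar and Ma [1] proved that this can work. In their model, a signal $x_1$ determines the label and a spurious feature $x_2$ is independent Gaussian noise in the target domain. Starting from a sufficiently good linear classifier, entropy minimization sends the weight on $x_2$ to zero.

Their result raises two questions. The first is whether $x_2$ needs to be Gaussian. The motivating examples in [1] include race and hair color. Such attributes form clusters of their own, so a classifier that uses them can be perfectly confident. The second is how accurate the source classifier must be. The experiments in [1] show that some accuracy is needed, while the theory gives only sufficient conditions.

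We answer both questions. The algorithm of [1] can fail completely for non-Gaussian features, even from an almost optimal start. After a change of normalization, however, self-training handles every distribution of $x_2$. As the signal becomes well separated, the condition for success becomes

$$\text{error of the source classifier}\;<\;\tfrac12\,(\text{Bayes error of predicting the label from }x_2). \tag{1.1}$$

The difficulty is that the source classifier's mistakes can be a function of $x_2$. It may mislabel an entire minority group, and an ordinary linear student can copy those mistakes. Our student must output approximate probability vectors. Such a linear model is close to a mixture of a classifier that reads only $x_1$ and one that reads only $x_2$. Under a linear objective, the component that agrees better with the teacher takes almost all the weight.

Theorem 3.1 proves this for any number of classes, any source classifier and any invertible linear mixing of the features. The spurious features may even remain strongly correlated with the label in the target. For clustered signals, Theorem 3.2 shows that the student is accurate and that further rounds remove independent spurious features completely. Theorem 3.3 gives convergence to the Bayes classifier from finite samples. Example 3.2 shows that (1.1) is optimal among all algorithms.

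### 1.1 Related Work

**Self-training theory.** Pseudo-labeling [2] and entropy minimization [3] are the two standard forms of self-training. We take the model and the question from [1], which is the closest work to ours. Oymak and Gulcu [4] analyze Gaussian mixtures. Frei et al. [5] treat rotationally symmetric noise, starting from error below a small constant. Garg et al. [6] show in a Gaussian model that success depends on the scale of the spurious features. Our guarantees depend on neither their shape nor their scale.

Expansion-based analyses [7, 8] cover general function classes, but need mislabeled points to be connected to correctly labeled ones by augmentations. A discrete attribute can cut a class into disconnected pieces. We use additivity of the model in place of connectivity.

**Spurious features.** Many methods need group information [9, 10] or a known stable predictor [11]. Pezeshki et al. [12] and Puli et al. [13] instead penalize large outputs. Puli et al. prove that, with true labels and a noiseless signal, a classifier with uniform margins ignores a binary shortcut. Our constraint has a similar spirit, but our labels come from a teacher whose mistakes may be adversarial.

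**Source separation and robust learning.** The range of a sum of independent variables is the sum of their ranges. This fact underlies bounded source separation [14, 15], and a related idea appears in disentanglement [16]. It is also the basis of our Lemma 4.1. Linear losses are known to tolerate symmetric label noise [17]. Regression with adversarial labels needs assumptions on the covariates, such as Gaussianity [18] or hypercontractivity [19]. We make no such assumption on $x_2$.

## 2 Setup

**Model.** A target example has a label $y\in[K]$, a signal $x_1\in\mathbb R^{d_1}$ and spurious features $x_2\in\mathbb R^{d_2}$. The learner sees $x=S(x_1,x_2)\in\mathbb R^d$ for an unknown invertible matrix $S$. Our algorithm is affine invariant, so we take $S=I$. All expectations are under the target distribution.

Let $\Delta_K$ be the probability simplex and $\mathbf 1_y$ the one-hot vector of $y$. A *teacher* is any measurable $q:\mathbb R^d\to\Delta_K$, and its error is $\operatorname{err}(q)=\mathbb E[1-q_y(x)]$. For hard labels this is the 0-1 error. The Bayes error of the spurious features is

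$$e_{\rm sp}=\inf_{r:\mathbb R^{d_2}\to\Delta_K}\mathbb E[1-r_y(x_2)].$$

**Constrained models.** A *model* is an affine map $f:\mathbb R^d\to\mathbb R^K$ with $\sum_k f_k\equiv1$. It predicts $\arg\max_k f_k(x)$. For $\lambda>0$, define

$$\mathcal C_\lambda=\{\text{models } f:\ \mathbb E\,e^{-\lambda f_k(x)}\le1\ \text{ for all }k\}.$$

This is a soft version of the constraint $f(x)\in\Delta_K$, and it involves no labels. The set $\mathcal C_\lambda$ is convex, and by Jensen's inequality it shrinks as $\lambda$ grows. We measure the quality of a model by

$$D(f)=\mathbb E\min\{\|f(x)-\mathbf 1_y\|_\infty,1\}.$$

Its 0-1 error is at most $2D(f)$.

**Pseudo-labeling.** Let $q^0$ be the source classifier, and let $\Pi$ be Euclidean projection onto $\Delta_K$, also called sparsemax [20]. We iterate

$$f^t\in\arg\max_{f\in\mathcal C_\lambda}\mathbb E\langle q^{t-1}(x),f(x)\rangle,\qquad q^t=\Pi\circ f^t. \tag{2.1}$$

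Each round is a convex program. Maximizers exist (Appendix A), and our results hold for all of them. In the finite sample version, each round replaces every expectation by an average over $n$ fresh unlabeled samples.

**Entropy minimization.** Let $H(z)=\min_{p\in\Delta_K}\{1+\|p\|_2^2-2\langle p,z\rangle\}$. On the simplex this is the Gini entropy $1-\|z\|_2^2$.

**Proposition 2.1.** *Along the iterates (2.1), $\mathbb E H(f^t(x))$ is nonincreasing.*

The proof is in Appendix D. Throughout, $C,C_0,C_1,c_0,c_1$ denote positive absolute constants, which we have not optimized.

## 3 Overview of Main Results

We begin with two failures. The first explains why we change the algorithm, and the second limits what any algorithm can do.

### 3.1 Failure cases of self-training

**Example 3.1 (From almost optimal to chance).** The algorithm of [1] runs projected gradient descent on $L(w)=\mathbb E e^{-|w^\top x|}$ over the unit sphere. Let $y$ be uniform on $\{\pm1\}$ and $x_1\mid y\sim\mathcal N(y\gamma,1)$, for any $\gamma>0$. For every $\epsilon>0$ there are a bounded, symmetric, independent scalar $x_2$ and an initialization $w$ with the following properties.

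- Both $|w_2|$ and $\operatorname{Var}(w_2x_2)$ are at most $\epsilon$.
- The error and loss of $w$ are within $\epsilon$ of those of the Bayes classifier $(1,0)$.
- For every small enough step size, all sufficiently late iterates have error at least $\frac12-\epsilon$.

The construction is in Appendix D.

**Example 3.2 (No algorithm succeeds at half the spurious error).** Fix $0<p\le1-1/K$. Let $y$ be uniform on $[K]$. Let $y'=y$ with probability $1-p$, and otherwise let $y'$ be uniform on the other labels. Put $x_1=\mathbf 1_y$ and $x_2=(\mathbf 1_{y'},B)$, where $B$ is an independent fair coin. The teacher outputs $y$ or $y'$ according to $B$. Then $e_{\rm sp}=p$, and the teacher's error is $p/2$.

Now declare $y'$ to be the label and $(\mathbf 1_y,B)$ to be spurious. This instance has the same parameters, unlabeled distribution and teacher. The errors of any classifier on the two instances sum to at least $p$. So on one of them, any algorithm has expected error at least $p/2$ and does not improve on the teacher.

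### 3.2 Spurious features with arbitrary distribution

Our first assumption says that the unlabeled data are diverse. Let $P_1,P_2$ be the laws of $x_1,x_2$.

**Assumption 3.1 (Overlap).** *For some $\omega\in(0,1]$, the law of $(x_1,x_2)$ is at least $\omega\,P_1\otimes P_2$ as a measure.*

Independence is the case $\omega=1$. A binary attribute that matches a balanced label on a random 99% of examples has overlap $\omega=0.02$.

**Assumption 3.2 (Separation).** *Some $u\in\mathcal C_\Lambda$ depends only on $x_1$ and satisfies $\mathbb E\|u-\mathbf 1_y\|_\infty\le e_{\rm sig}$.*

If $u$ takes values in $\Delta_K$, every $\Lambda$ is allowed and $e_{\rm sig}=\operatorname{err}(u)$. Unbounded signals are also covered. Suppose a model $u^0(x_1)$ satisfies $\mathbb E e^{t(u^0-\mathbf 1_y)_k}\le e^{\sigma^2t^2/2}$ for all $t$ and $k$. If $\nu=\Lambda\sigma^2/2\le1/K$, then $u_k=(1-K\nu)u^0_k+\nu$ defines a member of $\mathcal C_\Lambda$, and we may take

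$$e_{\rm sig}= K\Lambda\sigma^2/2+\sigma\sqrt{2\log 2K}. \tag{3.1}$$

In particular, any given $\Lambda$ and $e_{\rm sig}>0$ are attained by strongly log-concave clusters whose means are affinely independent and scaled far enough apart. Unlike the separation condition in [1], a small $e_{\rm sig}$ requires a linear predictor with roughly equal margins on all clusters.

**Assumption 3.3 (Source accuracy).** *For some $0<\delta\le e_{\rm sp}/2$, the teacher satisfies*

$$2\operatorname{err}(q)+e_{\rm sig}+\delta\le e_{\rm sp}.$$

For balanced classes and independent spurious features, $e_{\rm sp}=1-1/K$. As $e_{\rm sig}\to0$, the required accuracy is then $(K+1)/(2K)$. This is 75% for two classes and 55% for ten.

Under Assumption 3.1, every $f\in\mathcal C_\lambda$ has a unique decomposition into affine maps

$$f(x)=U(x_1)+Z(x_2),\qquad \mathbb E e^{-\lambda U_k}=1\ \text{ for all }k. \tag{3.2}$$

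The normalization only fixes how the intercept is divided. We call $Z$ the *spurious part* of $f$, and write $Z^t$ for that of $f^t$.

**Theorem 3.1 (Main result).** *Suppose Assumptions 3.1 and 3.2 hold, $q^0$ satisfies Assumption 3.3, and $K\le\lambda\le\delta\Lambda/5$. Then after one round,*

$$\mathbb E\|Z^1\|_1\le\frac{4K\log(1+1/\omega)}{\lambda\delta},\qquad \operatorname{err}(q^1)\le2\operatorname{err}(q^0)+e_{\rm sig}+\frac{3K}{\lambda}.$$

*If $\omega=1$ and each of $q^0,\dots,q^{t-1}$ satisfies Assumption 3.3, then*

$$\big(\mathbb E\|Z^t\|_2^2\big)^{1/2}\le\Big(\frac{36K}{\lambda\delta^2}\Big)^t.$$

No bound depends on the dimension or on the law of $x_2$. The error bound rules out collapse: for $\lambda>3K/\delta$, the new teacher beats every classifier that ignores $x_1$.

The first-round proof also applies to true labels, $q^0=\mathbf 1_y$. So supervised training with (2.1) discards spurious features, without group annotations, once $e_{\rm sig}<e_{\rm sp}$ and $\lambda$ can be taken large.

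### 3.3 Clustered signals

For a general signal, the student may copy mistakes that depend on $x_1$ alone. Either condition below prevents this.

**Assumption 3.4 (Clusters).** *The label is a function of a cluster index $J$, each value of which has probability at least $\tau$. The law of $(J,x_2)$ is at least $\omega$ times the product of its marginals, and $x_1$ is independent of $x_2$ given $J$. One of the following holds.*

*(a) We have $x_1=\mu_J+\xi$, where $\xi$ has any law and is independent of $(J,x_2)$. On each cluster, $\mathbb E[q_y-q_k\mid J]\ge\delta$ for all $k\ne y$.*

*(b) On each cluster, $x_1$ is log-concave and $\mathbb E[1-q_y\mid J]\le c_0$.*

This implies Assumption 3.1. For two equally likely clusters with different labels, the condition on the teacher in (a) follows from Assumption 3.3. Example 3.2 satisfies (a) with $e_{\rm sig}=0$, so the threshold below is sharp.

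**Theorem 3.2.** *Suppose Assumptions 3.2–3.4 hold for $q^0$, and $K\le\lambda\le\delta\Lambda/5$.*

1. *After one round, $\displaystyle D(f^1)\le\frac1\delta\Big(e_{\rm sig}+\frac{16K}{\omega\tau\lambda}\Big)$.*
2. *In case (a), the finite sample algorithm satisfies this bound with probability at least $1-3K/n$, with $1/\lambda$ replaced by $1/\lambda+C\sqrt{d\log n/n}$.*
3. *If $\omega=1$ and $e_{\rm sig}+K/(\tau\lambda)\le c_1\tau\delta^2$, then every population iterate satisfies the bound in part 1, and $(\mathbb E\|Z^t\|_2^2)^{1/2}\le2^{-t}$.*

**Special case: Gaussian classes.** Let $y$ be uniform on $\{\pm1\}$ and $x_1\mid y\sim\mathcal N(y\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown. Let $x_2$ be any random vector independent of $(x_1,y)$. It need not have a mean.

**Theorem 3.3.** *Suppose $\operatorname{err}(q^0)\le\frac14-\delta$ for some $\delta>0$. Let $\lambda=C_0/\delta$, and assume $(\mu^\top\Sigma^{-1}\mu)^{1/2}\ge\lambda$. Run the finite sample algorithm for $T=O(\log\frac1\epsilon)$ rounds with*

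$$n=\widetilde O\big(d\,(\delta^{-2}+\epsilon^{-4})\big)$$

*samples per round. With probability at least $0.99$, the prediction of $f^T$ differs from the Bayes classifier on at most an $\epsilon$ fraction of the target distribution.*

Here $\widetilde O$ hides only absolute constants and logarithms of $d,1/\delta,1/\epsilon$. The value $\frac14$ cannot be increased. In Example 3.2, take $K=2$ and $p=\frac12$, and replace both one-hot vectors by Gaussian mixtures. The teacher's error tends to $\frac14$ as the separation grows, while every algorithm still has error at least $\frac14$ on one instance.

## 4 Overview of Analysis

The mechanism is easiest to see under the hard constraint $f(x)\in\Delta_K$.

**Lemma 4.1.** *Under Assumption 3.1, a model that lies in $\Delta_K$ almost surely can be written as $f=(1-b)\,p(x_1)+b\,r(x_2)$. Here $b\in[0,1]$, and $p,r$ are models that lie in $\Delta_K$ almost surely.*

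*Proof.* Write $f=U(x_1)+Z(x_2)$. By overlap, $U_k+Z_k\ge0$ almost everywhere under $P_1\otimes P_2$. So the essential infima of $U_k$ and $Z_k$ have a nonnegative sum, and we can move a constant between them to make both nonnegative. Since $\sum_kU_k(x_1)+\sum_kZ_k(x_2)\equiv1$, the two sums are constants $1-b$ and $b$. Normalize $U$ and $Z$ to get $p$ and $r$. ∎

**Hard constraint.** Suppose $u$ takes values in $\Delta_K$. The agreement $\mathbb E\langle q,r\rangle$ is at most $1-e_{\rm sp}+\operatorname{err}(q)$. The agreement $\mathbb E\langle q,u\rangle$ is at least $1-\operatorname{err}(q)-e_{\rm sig}$. Assumption 3.3 says that the second is larger. If $b>0$, replacing $r$ by $u$ strictly improves the objective. Hence the optimal student has $b=0$.

**Soft constraint.** A nonconstant affine function of a Gaussian signal is unbounded, so the hard constraint is too strict. We replace the infimum of $U_k$ by $-\frac1\lambda\log\mathbb Ee^{-\lambda U_k}$, which is still additive over independent variables. The same exchange then shows that the share $b=\sum_kZ_k$ is $O(1/\lambda)$.

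**Contraction.** Under independence, a spurious part of root mean square size $z$ costs a share of order at least $\lambda z^2$. Its gain over a constant is at most $zz'$, where $z'$ is the size of the teacher's spurious part. Balancing the two gives $z=O(z'/\lambda)$.

**Finite samples.** The constraint keeps the student nearly bounded on the sample. We can therefore clip it at little cost and use uniform convergence for clipped affine functions. This is why no moments of $x_2$ are needed.

## 5 Conclusion

With a well-separated signal, the accuracy that self-training needs against arbitrary spurious features is given by (1.1). A convex retraining step attains this threshold, and no algorithm improves on it. The features may be outputs of nonlinear maps, but the analysis needs them to enter the model additively. We have not tested the method empirically. Two open questions are the threshold at moderate separation, and whether a few target labels suffice for efficient recovery between 50% and 75% accuracy.

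## References

[1] Y. Chen, C. Wei, A. Kumar, T. Ma. Self-training avoids using spurious features under domain shift. NeurIPS 2020. arXiv:2006.10032.

[2] D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. ICML Workshop, 2013.

[3] Y. Grandvalet, Y. Bengio. Semi-supervised learning by entropy minimization. NeurIPS 2004.

[4] S. Oymak, T. C. Gulcu. Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

[5] S. Frei, D. Zou, Z. Chen, Q. Gu. Self-training converts weak learners to strong learners in mixture models. arXiv:2106.13805.

[6] S. Garg, A. Setlur, Z. Lipton, S. Balakrishnan, V. Smith, A. Raghunathan. Complementary benefits of contrastive learning and self-training under distribution shift. arXiv:2312.03318.

[7] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. arXiv:2010.03622.

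[8] T. Cai, R. Gao, J. Lee, Q. Lei. A theory of label propagation for subpopulation shift. ICML 2021.

[9] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR 2020.

[10] P. Kirichenko, P. Izmailov, A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR 2023.

[11] C. Eastwood et al. Spuriosity didn't kill the classifier: Using invariant predictions to harness spurious features. arXiv:2307.09933.

[12] M. Pezeshki et al. Gradient starvation: A learning proclivity in neural networks. NeurIPS 2021.

[13] A. Puli, L. Zhang, Y. Wald, R. Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553.

[14] F. Vrins, J. A. Lee, M. Verleysen. A minimum-range approach to blind extraction of bounded sources. IEEE Trans. Neural Networks, 2007.

[15] S. Cruces. Bounded component analysis of linear mixtures: A criterion of minimum convex perimeter. IEEE Trans. Signal Processing, 2010.

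[16] Y. Wang, M. I. Jordan. Desiderata for representation learning: A causal perspective. arXiv:2109.03795.

[17] B. van Rooyen, A. Menon, R. Williamson. Learning with symmetric label noise: The importance of being unhinged. NeurIPS 2015.

[18] C. Dwork, F. McSherry, K. Talwar. The price of privacy and the limits of LP decoding. STOC 2007.

[19] A. Klivans, P. Kothari, R. Meka. Efficient algorithms for outlier-robust regression. COLT 2018.

[20] A. Martins, R. Astudillo. From softmax to sparsemax. ICML 2016.

[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.

## Appendix A. Proof of Theorem 3.1

Write $t_+=\max(t,0)$, $t_-=\max(-t,0)$, $N(z)=\sum_k(z_k)_-$ and $e_q=\operatorname{err}(q)$.

**Lemma A.1.**

1. *If $\mathbb Ee^{-\lambda W}\le A$, then $\mathbb EW_-\le\log(1+A)/\lambda$. In particular, $\mathbb EN(f)\le K/\lambda$ for $f\in\mathcal C_\lambda$.*
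2. *If $\sum_kz_k=b$, then $\|z\|_1=b+2N(z)$, and the sum of any subset of the coordinates lies in $[-N(z),b+N(z)]$. Also $z_+=(b+N(z))\,r(z)$ for a measurable $r(z)\in\Delta_K$.*
3. *Every $r(x_2)\in\Delta_K$ satisfies $\mathbb E\langle q,r\rangle\le1-e_{\rm sp}+e_q$.*
4. *If $\sum_kz_k=1$, then $\Pi(z)_y\ge z_y-\min\{N(z),\|z-\mathbf 1_y\|_\infty\}$. Hence $\operatorname{err}(\Pi\circ f)\le2D(f)$.*

*Proof.* Part 1 follows from $e^{\lambda W_-}\le1+e^{-\lambda W}$ and Jensen's inequality. Part 2 holds because the positive parts sum to $b+N(z)$. Part 3 follows from $\langle q,r\rangle\le r_y+1-q_y$.

For part 4, recall that $\Pi(z)_k=(z_k-t)_+$, where $t$ solves $\sum_k(z_k-t)_+=1$. This sum decreases strictly in $t$ while it is positive. It is at most 1 both at $t=N(z)$ and at $t=\|z-\mathbf 1_y\|_\infty$. So the solution is at most each of these values. ∎

By parts 1 and 2, $\mathcal C_\lambda$ is bounded in a finite-dimensional subspace of $L^1$. It is closed by Fatou's lemma and contains the uniform prediction. So (2.1) has a maximizer. The same holds for an empirical distribution.

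Let $f=U(x_1)+Z(x_2)\in\mathcal C_\lambda$. Overlap gives $\omega\,\mathbb Ee^{-\lambda U_k}\,\mathbb Ee^{-\lambda Z_k}\le1$. Both factors are therefore finite, and we can normalize as in (3.2). Then, for a constant $b$,

$$\mathbb Ee^{-\lambda Z_k}\le1/\omega,\qquad \sum_kZ_k\equiv b,\qquad\sum_kU_k\equiv1-b. \tag{A.1}$$

Jensen's inequality gives $\mathbb EU_k\ge0$, so $b\le1$.

In the next two lemmas, the hypotheses of Theorem 3.1 hold for a teacher $q$, and $f=U+Z$ is its student.

**Lemma A.2 (Exchange).** *If $b>0$, then $\mathbb E\langle q,Z\rangle\ge b\,(1-e_{\rm sp}+e_q+\delta/2)$.*

*Proof.* Let $\eta=\delta b/4$ and $s=b+\eta(1-b)$. Define $f'=(1-\eta)U+su$, whose coordinates sum to 1. Since $s/\eta\le5/\delta$, we have $\lambda s/\eta\le\Lambda$. Hölder's inequality gives

$$\mathbb Ee^{-\lambda f'_k}\le\big(\mathbb Ee^{-\lambda U_k}\big)^{1-\eta}\big(\mathbb Ee^{-(\lambda s/\eta)u_k}\big)^{\eta}\le1.$$

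Thus $f'\in\mathcal C_\lambda$, and optimality of $f$ implies

$$\mathbb E\langle q,Z\rangle\ge s\,\mathbb E\langle q,u\rangle-\eta\,\mathbb E\langle q,U\rangle.$$

By Assumptions 3.2 and 3.3,

$$\mathbb E\langle q,u\rangle\ge1-e_q-e_{\rm sig}\ge1-e_{\rm sp}+e_q+\delta>0.$$

By Lemma A.1, $\mathbb E\langle q,U\rangle\le1-b+\mathbb EN(U)\le2$. Substitute these bounds and use $s\ge b$. ∎

**The first round.** Let $\zeta=K\log(1+1/\omega)/\lambda$. By (A.1) and Lemma A.1, $\mathbb EN(Z)\le\zeta$. If $b>0$, parts 2 and 3 of that lemma give

$$\mathbb E\langle q,Z\rangle\le b\,\mathbb E\langle q,r(Z)\rangle+\mathbb EN(Z)\le b\,(1-e_{\rm sp}+e_q)+\zeta.$$

Comparing with Lemma A.2 yields

$$b\le2\zeta/\delta, \tag{A.2}$$

which is trivial when $b\le0$. Therefore $\mathbb E\|Z\|_1=b+2\mathbb EN(Z)\le4\zeta/\delta$.

For the error bound, optimality gives $\mathbb E\langle q,f\rangle\ge\mathbb E\langle q,u\rangle\ge1-e_q-e_{\rm sig}$. Also,

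$$\langle q,f\rangle-f_y=\sum_{k\ne y}q_k(f_k-f_y)\le(1-q_y)\|f\|_1\le1-q_y+2N(f).$$

Hence $\mathbb E[1-f_y]\le2e_q+e_{\rm sig}+2K/\lambda$. By Lemma A.1, projection adds at most $K/\lambda$.

**Lemma A.3 (Contraction).** *Suppose $\omega=1$. Put $\beta=\mathbb E[q\mid x_2]$, $v^2=\mathbb E\|\beta-\mathbb E\beta\|_2^2$ and $z^2=\mathbb E\|Z\|_2^2$. Then $z\le36Kv/(\lambda\delta^2)$.*

*Proof.* Let $\kappa=K/\lambda$. Apply $e^{-t}-1+t\ge t_-^2/2$ to $t=\lambda Z_k$, take expectations and sum over $k$. By (A.1),

$$\frac{\lambda^2}{2}\sum_k\mathbb E(Z_k)_-^2\le\lambda b.$$

So $b\ge0$ and $\mathbb EN(Z)^2\le2\kappa b$. We have $\|Z\|_2\le b+2N(Z)$, and $b\le2\kappa/\delta$ by (A.2). Therefore

$$z\le b+2\sqrt{2\kappa b}\le\sqrt{18\kappa b/\delta}. \tag{A.3}$$

If $b=0$ we are done. Otherwise Jensen's inequality gives $\mathbb EZ_k\ge0$, so $\mathbb EZ/b\in\Delta_K$. Apply Lemma A.1(3) to this constant vector:

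$$\mathbb E\langle q,Z\rangle=\langle\mathbb Eq,\mathbb EZ\rangle+\mathbb E\langle\beta-\mathbb E\beta,Z\rangle\le b\,(1-e_{\rm sp}+e_q)+vz.$$

Lemma A.2 now gives $b\le2vz/\delta$. With (A.3), this yields $z^2\le36\kappa vz/\delta^2$. ∎

**Later rounds.** In the first round, $v\le1$. In a later round, $q=\Pi(U'+Z')$, where $U'+Z'$ is the previous student. Since $x_1,x_2$ are independent and $\Pi$ is 1-Lipschitz,

$$\|\beta(x_2)-\mathbb E\,\Pi(U')\|_2\le\|Z'(x_2)\|_2.$$

The mean minimizes expected squared distance, so $v^2\le\mathbb E\|Z'\|_2^2$. Iterating Lemma A.3 completes the proof of Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.2

Write $\widehat{\mathbb E}$ for the sample average. We use the following standard bound [21, Lemmas 2.6.15 and 2.6.18, Theorems 2.6.7 and 2.14.1].

**Fact B.1.** *Let each of $\mathcal G_1,\mathcal G_2$ be either a single function or a class $\{\phi\circ a\}$, where $\phi$ is a fixed monotone function and $a$ ranges over a set of affine functions on $\mathbb R^d$. If $|g|\le F_i$ for all $g\in\mathcal G_i$, then*

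$$\mathbb E\sup_{g_1,g_2}\big|(\widehat{\mathbb E}-\mathbb E)g_1g_2\big|\le C\|F_1F_2\|_{L^2}\sqrt{d/n}.$$

*If $F_1F_2\le1$, McDiarmid's inequality then bounds the supremum by $C\sqrt{d\log n/n}$ with probability at least $1-1/n$.*

**Lemma B.2.** *Suppose Assumption 3.4(a) holds, $2e_q+\delta\le e_{\rm sp}$, $\lambda\ge K$, and Assumption 3.2 holds with $\Lambda=2\lambda$. Then the student satisfies*

$$D(f)\le\frac1\delta\Big(e_{\rm sig}+\frac{6K\theta}{\omega\tau}\Big).$$

*In the population, $\theta=1/\lambda$. With $n$ samples, $\theta=1/\lambda+C\sqrt{d\log n/n}$ and the bound holds with probability at least $1-3K/n$.*

*Proof.* We treat finite samples. For the population, replace $\widehat{\mathbb E}$ by $\mathbb E$.

*Step 1: A feasible competitor.* Let $\tilde u_k=(1-K/\lambda)u_k+1/\lambda$. Then $\mathbb E\|\tilde u-\mathbf 1_y\|_\infty\le e_{\rm sig}+K/\lambda$ and $\mathbb Ee^{-2\lambda\tilde u_k}\le e^{-2}$. By Chebyshev's inequality, $\tilde u$ satisfies all empirical constraints with probability at least $1-K/n$.

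*Step 2: Passing to the population.* Let $[\,\cdot\,]$ denote coordinatewise clipping to $[0,1]$. Apply Fact B.1 to the $K+1$ classes $\{[a]\}$ and $\{q_k\cdot[a]\}$, with $a$ affine. With probability at least $1-(K+1)/n$, all deviations are at most $\theta-1/\lambda$.

Every model $g$ satisfies $|g_k-[g_k]|\le N(g)$. If $g$ is empirically feasible, Lemma A.1 gives $\widehat{\mathbb E}(g_k)_-\le1/\lambda$. So the clipped negative part of the student satisfies

$$\mathbb E\min\{(f_k)_-,1\}\le\theta. \tag{B.1}$$

Using empirical optimality in the second step below, we also get

$$\begin{aligned}\mathbb E\langle q,[f]\rangle&\ge\widehat{\mathbb E}\langle q,f\rangle-K\theta\ge\widehat{\mathbb E}\langle q,\tilde u\rangle-K\theta\\&\ge\mathbb E\langle q,[\tilde u]\rangle-2K\theta\ge1-e_q-e_{\rm sig}-3K\theta.\end{aligned} \tag{B.2}$$

*Step 3: Decomposing the student.* Write $f=F(J)+V(\xi,x_2)$, with constants chosen so that $\min_jF_k(j)=0$ for each $k$. The coordinate sums of $F$ and $V$ are constants $1-b\ge0$ and $b$.

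On a cluster where $F_k=0$, we have $f_k=V_k$. So (B.1) and overlap give $\omega\tau\,\mathbb E\min\{(V_k)_-,1\}\le\theta$. Put

$$\bar N=\min\{N(V),1\},\qquad\zeta=K\theta/(\omega\tau),$$

so that $\mathbb E\bar N\le\zeta$. We may assume $\zeta<1$, since otherwise the lemma is trivial. As $N(V)\ge b_-$ pointwise, it follows that $b_-\le\zeta$.

*Step 4: Bounding the agreement.* Lemma A.1(2) gives $[f_k]\le F_k+b_+r_k(V)+\bar N$. Let $A=\mathbb E\sum_{k\ne y}F_k$. Conditioning on $J$,

$$\mathbb E\langle q,F\rangle=(1-b)\,\mathbb Eq_y-\mathbb E\sum_{k\ne y}F_k(q_y-q_k)\le(1-b)(1-e_q)-\delta A.$$

Since $\xi$ is independent of $(J,x_2)$, the Bayes error of $(\xi,x_2)$ is still $e_{\rm sp}$. So $\mathbb E\langle q,r(V)\rangle\le1-e_{\rm sp}+e_q\le1-e_q-\delta$. Using $1-b+b_+=1+b_-$, we obtain

$$\mathbb E\langle q,[f]\rangle\le1-e_q+2\zeta-\delta(A+b_+).$$

With (B.2), this gives $\delta(A+b_+)\le e_{\rm sig}+5\zeta$.

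Finally, $1-f_y=\sum_{k\ne y}f_k$. So Lemma A.1(2) gives

$$\|f-\mathbf 1_y\|_\infty\le\sum_{k\ne y}F_k+b_++N(V).$$

Hence $D(f)\le A+b_++\zeta\le(e_{\rm sig}+6\zeta)/\delta$. ∎

**Lemma B.3.** *Under the hypotheses of Theorem 3.2 in case (b), the population student satisfies $D(f)\le2e_{\rm sig}+3\,\mathbb E\|Z\|_1+4K/\lambda$.*

*Proof.* By Borell's lemma [22], there is an absolute constant $B$ such that $(\mathbb EW^2)^{1/2}\le B\,\mathbb E|W|$ for every affine function $W$ of a log-concave vector. Set $c_0=1/(16B^2)$.

Optimality gives $\mathbb E\langle q,f\rangle\ge\mathbb Eq_y-e_{\rm sig}$. Also $q_y-\langle q,f\rangle=\sum_{k\ne y}(q_y-q_k)f_k$. With $f=U+Z$ as in (3.2), this gives

$$\mathbb E\sum_{k\ne y}(q_y-q_k)U_k\le e_{\rm sig}+\mathbb E\|Z\|_1.$$

For $k\ne y$ we have $0\le1-q_y+q_k\le2(1-q_y)$, so

$$(q_y-q_k)U_k\ge|U_k|-2(U_k)_--2(1-q_y)|U_k|.$$

By Cauchy–Schwarz and Borell's lemma,

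$$\mathbb E\big[(1-q_y)|U_k|\,\big|\,J\big]\le B\sqrt{c_0}\;\mathbb E\big[|U_k|\,\big|\,J\big]=\tfrac14\,\mathbb E\big[|U_k|\,\big|\,J\big].$$

Combining these and using $\mathbb EN(U)\le K/\lambda$,

$$\tfrac12\,\mathbb E\sum_{k\ne y}|U_k|\le e_{\rm sig}+\mathbb E\|Z\|_1+2K/\lambda.$$

The lemma follows from $\|f-\mathbf 1_y\|_\infty\le\sum_{k\ne y}|U_k|+\|Z\|_1$. ∎

*Proof of Theorem 3.2.* In case (a), parts 1 and 2 follow from Lemma B.2. In case (b), part 1 follows from Lemma B.3 and Theorem 3.1, using $\delta\le\frac12$ and $\log(1+1/\omega)\le1/\omega$.

For part 3, suppose $q^{t-1}$ satisfies Assumptions 3.3 and 3.4. Part 1 gives $D(f^t)\le16c_1\tau\delta$, so $\operatorname{err}(q^t)\le32c_1\tau\delta$. For $c_1$ small enough, two things follow.

- On each cluster, $q^t$ has error at most $\min\{c_0,\frac14\}$. In particular $\mathbb E[q^t_y-q^t_k\mid J]\ge\frac12\ge\delta$ for $k\ne y$.
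- We have $2\operatorname{err}(q^t)+e_{\rm sig}\le\delta\le e_{\rm sp}-\delta$.

By induction, every teacher satisfies both assumptions. Theorem 3.1 then applies at all times, with contraction factor at most $36c_1\le\frac12$. ∎

## Appendix C. Finite Sample Proof for Gaussian Classes (Theorem 3.3)

Let $\sigma^{-2}=\mu^\top\Sigma^{-1}\mu$, so that $\sigma\le1/\lambda$. The scalar $\sigma^2\mu^\top\Sigma^{-1}x_1$ equals $y+\sigma G$ with $G$ standard Gaussian. Subtracting $\mu$ times this scalar from $x_1$ leaves a vector independent of $(y,G)$, which we absorb into $x_2$. So we may assume $x_1=y+\sigma G$. The Bayes classifier is $\operatorname{sgn}x_1$.

Write $f=(\frac12+g,\frac12-g)$ with $g=ax_1+z(x_2)$, where $z$ includes the intercept. Let $h=q_{+1}-q_{-1}$. A round maximizes $\widehat{\mathbb E}[hg]$ subject to $\widehat{\mathbb E}e^{\pm\lambda g}\le e^{\lambda/2}$. The next $h$ is $2g$ clipped to $[-1,1]$. We analyze each round conditionally on the earlier ones, and take $C_0$ sufficiently large.

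**Step 1: The iterates are accurate.** By (3.1) with $u^0=\frac12(1+x_1,1-x_1)$, Assumption 3.2 holds with $\Lambda=2\lambda$ and $e_{\rm sig}=2/\lambda$. Take $n$ large enough that $\theta\le2/\lambda$.

A teacher with error at most $\frac14-\delta'$ has error at most $\frac12-2\delta'$ on each class. So Lemma B.2 applies with $\delta'$ and gives $D(f)\le50/(\lambda\delta')$. Use $\delta'=\delta$ in the first round and $\delta'=\frac18$ afterwards. By induction, with probability at least $1-6T/n$, every round $t\ge2$ has teacher error at most $\frac18$ and $D(f^t)\le400/\lambda$.

Fix such a round. We have $g-y/2=(a-\frac12)y+W$, with $W$ independent of $y$. For each value of $W$, one of the two labels makes this at least $|a-\frac12|$ in absolute value. So $D(f)\ge\frac12\min\{|a-\frac12|,1\}$, and

$$|a-\tfrac12|\le800/\lambda,\qquad\mathbb E[hx_1]\ge\tfrac34-\sigma. \tag{C.1}$$

**Step 2: Uniform convergence.** Define

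$$M(a)=\mathbb Ee^{\lambda ax_1}=\cosh(\lambda a)\,e^{\lambda^2a^2\sigma^2/2}.$$

On $[\frac14,1]$ we have $\lambda/2\le(\log M)'\le2\lambda$. Since $\frac12e^{\lambda/2}\le M(\frac12)\le e^{\lambda/2}$, there is $a^*\in[\frac12,\frac12+\frac2\lambda]$ with $M(a^*)=e^{\lambda/2}$. For $a\in[0,1]$, the weights $w^\pm=e^{\pm\lambda ax_1}/M(a)$ have mean 1 and are at most $2e^{|G|}$.

On the sample, the constraints force $|g|\le\frac12+(\log n)/\lambda$. With probability at least $1-2/n$, every sample also has $|G|\le2\sqrt{\log n}$. Hence $|z|\le\log n$ on the sample. Let $\bar z$ be $z$ clipped to $[-\log n,\log n]$, so that $z=\bar z$ on the sample.

Apply Fact B.1 and Markov's inequality to

$$w^\pm,\qquad w^\pm\bar z,\qquad w^\pm(\bar z_\pm)^2,\qquad h\bar z,\qquad hx_1,$$

uniformly over $a\in[0,1]$ and affine $z$. With probability at least $1-1/(200T)$, all deviations are at most

$$\eta=CT(\log n)^2\sqrt{d/n}.$$

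We take $n$ large enough that $\eta\le\frac18$.

**Step 3: The cost of the spurious part.** Let $\nu^2=\mathbb E\bar z^2$. The constraints read $\widehat{\mathbb E}[w^\pm e^{\pm\lambda\bar z}]\le M(a^*)/M(a)$. Use $e^t\ge1+t+t_+^2/2$ in each and pass to the population, where $w^\pm$ is independent of $\bar z$. Averaging the two inequalities cancels the linear terms:

$$1+\frac{\lambda^2\nu^2}{4}-\lambda^2\eta\le\frac{M(a^*)}{M(a)}\le e^{2\lambda(a^*-a)_+}\le1+C_1\lambda(a^*-a)_+. \tag{C.2}$$

The last step holds because (C.1) bounds $\lambda(a^*-a)_+$ by an absolute constant. In particular, $C_1$ does not depend on $C_0$.

**Step 4: The gain from the spurious part.** The function $(a^*-\eta)x_1$ is empirically feasible, since $(1+\eta)M(a^*-\eta)\le M(a^*)$. Let $\beta=\mathbb E[h\mid x_2]$. Optimality gives

$$(a^*-\eta-a)\,\widehat{\mathbb E}[hx_1]\le\widehat{\mathbb E}[h\bar z]\le\|\beta\|_{L^2}\,\nu+\eta.$$

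By (C.1), $\widehat{\mathbb E}[hx_1]\ge\frac12$. Hence

$$(a^*-a)_+\le2\|\beta\|_{L^2}\,\nu+3\eta. \tag{C.3}$$

Let $a'x_1+z'$ be the previous student, and let $\nu'$ be its value of $\nu$. By symmetry, the clipped value of $2a'x_1$ has mean zero. Clipping is 1-Lipschitz, so $|\beta|\le\min\{2|z'|,1\}$. Thus $\|\beta\|_{L^2}\le2\min\{\nu',\frac12\}$.

**Step 5: Conclusion.** For $\lambda\ge32C_1$, (C.2) and (C.3) give $\nu^2\le\frac12\min\{\nu',\frac12\}\,\nu+5\eta$. Therefore

$$\nu\le\tfrac12\min\{\nu',\tfrac12\}+\sqrt{5\eta}.$$

After $T\ge2$ rounds, $\nu\le2^{-T}+2\sqrt{5\eta}$.

Since $a\ge\frac14$, the signs of $g$ and $x_1$ can differ only when $|x_1|\le4|z|$. The density of $x_1$ is at most 1 on $[-\frac12,\frac12]$, so $\Pr[|x_1|\le s]\le2s$ for all $s\ge0$. By independence, the signs differ with probability at most $\mathbb E\min\{8|z|,1\}\le8\nu$.

The stated $T$ and $n$ make this at most $\epsilon$ and ensure $\theta\le2/\lambda$. The total failure probability is at most $8T/n+1/200\le0.01$. ∎

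## Appendix D. Additional Proofs

*Proof of Proposition 2.1.* The minimum defining $H(z)$ is attained at $p=\Pi(z)$. Since $f^t$ is feasible in round $t+1$,

$$\begin{aligned}\mathbb EH(f^{t+1})&\le\mathbb E\big[1+\|q^t\|_2^2-2\langle q^t,f^{t+1}\rangle\big]\\&\le\mathbb E\big[1+\|q^t\|_2^2-2\langle q^t,f^t\rangle\big]=\mathbb EH(f^t).\qquad∎\end{aligned}$$

*Proof of Example 3.1.* Let $x_2=MW$, where $W$ has density $\frac\alpha2|t|^{\alpha-1}$ on $[-1,1]$. We choose $\alpha\in(0,1]$ and $M$ below. Define

$$\Psi(w_1,m)=\mathbb Ee^{-|w_1x_1+mW|},\qquad\Gamma(t)=\mathbb Ee^{-|x_1+t|}.$$

Since $\Gamma$ is even, $\Psi(1,m)=\alpha m^{-\alpha}\int_0^m\Gamma(t)t^{\alpha-1}dt$ for $m>0$. Differentiating,

$$m\,\partial_m\Psi(1,m)=\alpha\big(\Gamma(m)-\Psi(1,m)\big).$$

We have $\Gamma(m)\le e^{-m}\,\mathbb Ee^{-x_1}$. For $m\ge1$ we also have

$$\Psi(1,m)\ge\Pr[m|W|\le1]\,\min_{[0,1]}\Gamma\ge m^{-1}\min_{[0,1]}\Gamma.$$

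So there is $m_0$, depending only on $\gamma$, such that $\partial_m\Psi(1,m)<0$ for all $m\ge m_0$ and all $\alpha\le1$.

As $\alpha\to0$, $\mathbb E(m_0W)^2=m_0^2\alpha/(\alpha+2)\to0$. Fix $\alpha$ so that this variance is at most $\epsilon$, and so that the score $x_1+m_0W$ has error and loss within $\epsilon/2$ of those of $x_1$.

Next fix $m_1>m_0$ with $\Pr[m_1|W|>|x_1|]\ge1-\epsilon$. Any unit vector with $Mw_2\ge m_1$ predicts $\operatorname{sgn}W$ with probability at least $1-\epsilon$. Its error is therefore at least $\frac12-\epsilon$.

Write $w=(\cos\varphi,\sin\varphi)$ and $m=M\sin\varphi$. Then

$$\frac{dL}{d\varphi}=-\sin\varphi\;\partial_{w_1}\Psi+M\cos\varphi\;\partial_m\Psi.$$

The function $\Psi$ is continuously differentiable near $w_1=1$. So for large $M$, this derivative is negative on the compact arc

$$I=\{\varphi\in(0,\pi/2):\ m_0\le m\le m_1+1\}.$$

Start at the endpoint $m=m_0$. For large $M$, this initialization has the first two stated properties.

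A projected step of size $\eta$ changes the angle by

$$\arctan\frac{-\eta\,dL/d\varphi}{1-\eta\langle\nabla L,w\rangle},$$

and $\nabla L$ is bounded. For small $\eta$, each step changes $m$ by less than 1. Each step taken from $I$ increases $\varphi$ by an amount bounded away from zero. So the iterates cross $I$ in finitely many steps.

Since $L(\pi-\varphi)=L(\varphi)$, steps taken from the mirror image of $I$ also increase $m$. The iterates cannot jump over the part of either arc where $m\in[m_1,m_1+1]$. Hence $m\ge m_1$ at all later times. ∎
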